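# Optimal adaptive testing: A short proof by imitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deb and Stewart (2018) study a principal who assigns a finite sequence of tasks to an agent who can fail on purpose. Types and tasks are finite, and abilities lie strictly between zero and one. Their main theorem assumes that one task is the most informative and that good types are at least as able as bad types on every task. It concludes that every test that is optimal under full effort remains optimal when effort is strategic. I give a short, self-contained proof. An arbitrary test is compared directly with a cutoff test that leaves one good type indifferent. Since each bad type could have copied that type's strategy, a Neyman–Pearson inequality shows that the cutoff test is at least as good for the principal. The equality case handles all other optimal full-effort tests.

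**Keywords.** Adaptive testing, comparison of experiments, imitation, Neyman–Pearson lemma.

**JEL classification.** C44, D82, D83.

## 1. Introduction

In this paper, I give a short proof of the main result of Deb and Stewart (2018, Theorem 2), henceforth DS. In their model, a principal has a fixed number of periods in which to decide whether an agent's type is good or bad. She chooses each task in light of the earlier outcomes. The agent wants to pass, and he may fail a task deliberately if that leads to an easier continuation. DS show that this possibility neither helps nor hurts the principal under two conditions: some task $q$ is the most informative, and no bad type is more able than a good type on any task (*group monotonicity*). It is then optimal to assign $q$ throughout and count successes.

There are two obstacles to a proof. Different types may shirk at different histories, and their best responses change when the test changes. Moreover, informativeness in the sense of DS is weaker than Blackwell's order, so there need not be one garbling of $q$ that reproduces another task for all types.

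DS overcome these obstacles by modifying a test one history at a time. They first characterize informativeness through likelihood ratios. They then solve the one-task problem by an induction that repeatedly shifts passing probability between terminal histories. A second induction replaces the other tasks by $q$, using different constructions in different cases. Incentives must be checked after each modification.

The proof here makes a single comparison. Given any test, take a test that always assigns $q$, and raise its cutoff until some good type is indifferent between the two. No good type is then worse off. In the original test, a bad type could have copied the strategy of the indifferent type. When *two* types use *the same* strategy, the whole test is a garbling of independent attempts at $q$. Among all rules based on such attempts that pass the good type with a given probability, the cutoff rule passes the bad type least often. Hence no bad type is better off.

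This argument requires no characterization of informativeness, no separate one-task case, and no knowledge of how the agent behaves in the original test. The theorem also asserts that *every* optimal full-effort test is optimal, including those that use tasks other than $q$. This follows from the equality case of the same inequality. No result of DS is used.

### Related literature

The model and the theorem are due to DS, and theirs is the only earlier proof I know of. Their argument also improves a test type by type, as they point out when proving their Theorem 5, and it calibrates each local modification to an extreme good type. They use imitation for a different purpose, in proving their partial converse (Theorem 3). What is new here is to calibrate only once, for the whole test, and to let imitation replace the analysis of incentives.

The statistical ingredients are classical. Simulation by garbling comes from Blackwell (1953); see DeGroot (1962) for sequential experiments. The inequality in Lemma 1 is that of Neyman and Pearson (1933). Replacing a procedure with a monotone one that matches it at a single parameter value is the method of Karlin and Rubin (1956), which Lehmann (1988) and Quah and Strulovici (2009) use to compare experiments. Jewitt (2007) relates Lehmann's order to Blackwell comparisons on pairs of states. Everything needed from this literature is proved below.

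Other work on testing strategic agents considers different models. Ball and Kattwinkel (2019) rank tests by how well they screen one type from others. Hancart (2022) asks when a menu should contain only the most informative test. Cetemen and Dilmé (2026) study testing in continuous time with costly manipulation.

## 2. Model

The model is that of DS. There are $T$ periods and a finite set $Q$ of tasks.

*Type space.* The agent privately knows his type $k$, which belongs to one of two finite, nonempty, disjoint sets: the good types $G$ and the bad types $B$. Type $k$ has prior probability $\pi_k\ge 0$ and ability $\theta_k:Q\to(0,1)$. If he chooses effort $a\in[0,1]$ on task $r$, he succeeds with probability $a\theta_k(r)$, whatever happened earlier. Effort is costless and hidden, and outcomes are public. I write $1$ for success and $0$ for failure.

*Tests.* A deterministic test assigns a task after each history of tasks and outcomes, and issues a verdict of pass or fail after period $T$. A test $\rho$ is a lottery over deterministic tests. The principal commits to $\rho$. The agent knows the lottery but does not observe its realization.

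*Strategies.* A strategy $\sigma$ specifies an effort for each history and current task. All types have the same set of strategies. The full-effort strategy $\sigma^N$ always specifies $a=1$.

*Payoffs.* Let $u_k(\rho,\sigma)$ be the probability that type $k$ passes $\rho$ when he uses $\sigma$. He maximizes this probability and obtains $v_k(\rho)=\max_\sigma u_k(\rho,\sigma)$. The principal receives $1$ from passing a good type, $-1$ from passing a bad type, and $0$ otherwise.

*Optimal test.* A test is optimal if it maximizes

$$W(\rho)=\sum_{i\in G}\pi_iv_i(\rho)-\sum_{j\in B}\pi_jv_j(\rho).$$

## 3. Benchmark: Full effort

Let $v_k^N(\rho)=u_k(\rho,\sigma^N)$, and define $W^N$ as $W$ with $v^N$ in place of $v$. An *optimal full-effort test* (OFT) is a deterministic test that maximizes $W^N$. Since $W^N$ is linear in the lottery, an OFT maximizes it over all tests.

There is a simple family of tests on which $W$ and $W^N$ agree. Fix a task $q$ and write $p_k=\theta_k(q)$. For $c\in[0,T+1]$, the *cutoff test* $\rho_c$ always assigns $q$ and passes an agent with $n$ successes with probability

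$$\psi_c(n)=\min\{1,\max\{0,\,n+1-c\}\}.$$

For integer $c$, this is the deterministic test that requires at least $c$ successes. For other $c$, it is a lottery over the two adjacent integer cutoffs. In either case, $\psi_c(n)=1$ for $n>\lfloor c\rfloor$ and $\psi_c(n)=0$ for $n<\lfloor c\rfloor$.

Full effort is optimal for every type in $\rho_c$. To see this, take independent uniform variables $U_t$ on $[0,1]$, and let effort $a_t$ succeed when $U_t<a_tp_k$. Full effort maximizes the number of successes for every realization, and $\psi_c$ is nondecreasing.

For a binary string $x$, write $|x|$ for its number of ones and let $P_k(x)=\prod_t p_k^{x_t}(1-p_k)^{1-x_t}$. Then

$$F_k(c):=v_k(\rho_c)=v_k^N(\rho_c)=\sum_{x\in\{0,1\}^T}P_k(x)\,\psi_c(|x|).$$

The function $F_k$ is continuous, nonincreasing, and affine between consecutive integers, with $F_k(0)=1$ and $F_k(T+1)=0$.

## 4. Informativeness

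Consider a belief $\mu$ that gives positive probability to both groups. Let $\theta_G(r,\mu)$ and $\theta_B(r,\mu)$ be the expected abilities on task $r$ conditional on each group. DS call $q$ *more informative* than $r$ if, for every such $\mu$, there are $\alpha_1,\alpha_0\in[0,1]$ satisfying

$$\theta_H(r,\mu)=\theta_H(q,\mu)\,\alpha_1+\big(1-\theta_H(q,\mu)\big)\,\alpha_0\qquad\text{for }H=G,B.$$

Suppose $q$ is more informative than every other task. Fix $i\in G$ and $j\in B$, and let $\mu$ put probability one half on each. The definition then provides, for every task $r$, numbers $\alpha_1(r),\alpha_0(r)\in[0,1]$ such that

$$\theta_k(r)=p_k\,\alpha_1(r)+(1-p_k)\,\alpha_0(r)\qquad\text{for }k=i,j. \tag{1}$$

For $r=q$, take $\alpha_1=1$ and $\alpha_0=0$. This is the only consequence of informativeness that I use. The coefficients may depend on the pair $(i,j)$, which causes no difficulty because the proof considers one pair at a time. Note that, by (1), $p_i=p_j$ implies $\theta_i=\theta_j$.

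## 5. Informativeness and optimality

### 5.1 *The optimal test*

*Group monotonicity* is the requirement that $\theta_i(r)\ge\theta_j(r)$ for all $i\in G$, $j\in B$, and $r\in Q$.

**Theorem 1.** *Let $q$ be more informative than every other task, and let group monotonicity hold.*

*(a) Some deterministic cutoff test is both an OFT and an optimal test. It assigns $q$ at every history, and full effort is optimal in it for every type.*

*(b) Every OFT is an optimal test.*

*(c) In every OFT, full effort is optimal for all types with positive prior probability, except possibly when these types have identical abilities and the two groups are equally likely.*

Parts (a) and (b) are Theorem 2 of DS. Part (c) extends the conclusion about effort to an arbitrary OFT. Its exception cannot be removed: in that case every deterministic test is an OFT, including those that reward failure.

The proof, in Appendix A, consists of three lemmas, all stated under the hypotheses of the theorem. The first compares two types who use the same strategy, whether or not it is optimal.

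**Lemma 1.** *Let $i\in G$ and $j\in B$. For any test $\rho$, strategy $\sigma$, and cutoff $c$, if $u_i(\rho,\sigma)=F_i(c)$, then $u_j(\rho,\sigma)\ge F_j(c)$.*

Imitation turns this into a comparison for all types at once, each playing a best response.

**Lemma 2.** *For every test $\rho$, there is a cutoff $c$ such that*

$$F_i(c)\ge v_i(\rho)\ \text{ for all } i\in G\qquad\text{and}\qquad F_j(c)\le v_j(\rho)\ \text{ for all } j\in B.$$

*The same is true with $v^N$ in place of $v$, for a possibly different $c$.*

Part (a) follows immediately. For parts (b) and (c), observe that an OFT cannot be strictly improved under full effort, so it must give the same passing probabilities as some cutoff test. Such a test never punishes a success.

**Lemma 3.** *Let $\rho$ be deterministic, and let $i\in G$ and $j\in B$ satisfy $p_i>p_j$. If $v_i^N(\rho)=F_i(c)$ and $v_j^N(\rho)=F_j(c)$ for some $c$, then full effort is optimal in $\rho$ for both $i$ and $j$.*

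### 5.2 *On the role of monotonicity*

The proofs of Lemmas 1 and 2 use group monotonicity only through $p_i\ge p_j$. Part (a) therefore holds as long as the groups are ordered on the most informative task, however they compare on the others. Part (b) can fail under this weaker condition. The following example uses the reversed task from the proof of Theorem 3 in DS.

**Example 1.** Let $T=1$, with one good type and one bad type who are equally likely. Their abilities are $(0.8,0.2)$ on $q$ and $(0.2,0.8)$ on $r$. Task $q$ is more informative than $r$, with $\alpha_1=0$ and $\alpha_0=1$. Assigning $q$ and passing on success is optimal and yields $0.3$. Assigning $r$ and passing on failure also yields $0.3$ under full effort, so it is an OFT. However, a strategic agent always passes this second test, and the principal receives $0$. ◊

## 6. Discussion

The two remarks in this section are not needed for Theorem 1.

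### 6.1 *Menus of tests*

Suppose the agent chooses his test from a finite menu. The same argument gives the conclusion of Theorem 5 in DS.

**Corollary 1.** *Under the hypotheses of Theorem 1, no menu gives the principal a higher payoff than a single OFT.*

*Proof.* Let $v_k$ be type $k$'s value from the menu. As in the proof of Lemma 2, choose $c$ so that every good type weakly prefers $\rho_c$ to the menu and some good type $i$ is indifferent. Each bad type $j$ can copy both the test and the strategy chosen by $i$, so $v_j\ge F_j(c)$ by Lemma 1. The menu therefore yields at most $W(\rho_c)$, and Theorem 1(b) completes the proof. □

### 6.2 *Abilities of zero or one*

DS remark in their footnote 8 that the restriction to interior abilities can be dropped. This is true of part (a).

In the proof of Lemma 2, take $c$ to be the largest zero of the function $g$ defined there. If $c=T+1$, the inequalities for bad types are trivial. Otherwise, since $G$ is finite, the indifferent type $i$ can be chosen so that $F_i$ decreases strictly just to the right of $c$. Then $P_i(x')>0$ for a string $x'$ with $m=\lfloor c\rfloor$ ones. Put $\lambda=P_j(x')/P_i(x')$. Because $p_j(1-p_i)\le p_i(1-p_j)$, the quantity $P_j(x)-\lambda P_i(x)$ is nonpositive for $|x|\ge m$ and nonnegative for $|x|\le m$. Use it in place of $P_i(x)[L(|x|)-L(m)]$ in (3) below. The rest of the proof of (a) is unchanged.

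Part (b) does need interior abilities, because an OFT is otherwise unrestricted at histories that only shirking can reach.

**Example 2.** Let $T=1$, with one good type of prior probability $0.1$ and one bad type. Their abilities are $(0.6,0.4)$ on $q$ and $(1,1)$ on $r$. Both hypotheses of Theorem 1 hold, and the highest full-effort payoff is $0$. Assigning $r$ and passing only on failure is therefore an OFT. Against a strategic agent, it yields $-0.8$. ◊

## Appendix A: Proofs

### Proof of Lemma 1

Take the coefficients in (1) for the pair $(i,j)$. For $x\in\{0,1\}^T$, define the *$x$-run* as follows. The test $\rho$ is played with strategy $\sigma$, except that in period $t$, effort $a$ on task $r$ succeeds with probability $a\,\alpha_{x_t}(r)$. Let $\varphi(x)\in[0,1]$ be the probability of passing in the $x$-run.

Let $k\in\{i,j\}$, and draw $x$ from $P_k$. The bit $x_t$ is independent of the realized deterministic test and of all play before the outcome in period $t$. Conditional on these, effort $a$ on task $r$ thus succeeds with probability $a[p_k\alpha_1(r)+(1-p_k)\alpha_0(r)]=a\theta_k(r)$, just as it does for type $k$. Hence

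$$u_k(\rho,\sigma)=\sum_xP_k(x)\,\varphi(x)\qquad\text{for }k=i,j. \tag{2}$$

Next, $P_j(x)=L(|x|)P_i(x)$, where

$$L(n)=\Big(\frac{p_j}{p_i}\Big)^{n}\Big(\frac{1-p_j}{1-p_i}\Big)^{T-n}$$

is nonincreasing because $p_i\ge p_j$. Let $m=\lfloor c\rfloor$. By hypothesis, $\sum_xP_i(x)[\varphi(x)-\psi_c(|x|)]=0$. Therefore

$$u_j(\rho,\sigma)-F_j(c)=\sum_xP_i(x)\,\big[L(|x|)-L(m)\big]\,\big[\varphi(x)-\psi_c(|x|)\big]. \tag{3}$$

Both brackets are nonpositive if $|x|>m$, both are nonnegative if $|x|<m$, and the first vanishes if $|x|=m$. Thus every term is nonnegative. □

### Proof of Lemma 2

The continuous function $g(c)=\min_{i\in G}\,[F_i(c)-v_i(\rho)]$ satisfies $g(0)\ge0\ge g(T+1)$. Choose $c$ with $g(c)=0$. The required inequality then holds for all good types, with equality for some $i\in G$.

Let $\sigma$ be an optimal strategy for this type, so that $u_i(\rho,\sigma)=F_i(c)$. Each $j\in B$ can also use $\sigma$, and so Lemma 1 gives

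$$v_j(\rho)\ge u_j(\rho,\sigma)\ge F_j(c).$$

For the second statement, repeat the argument with $v^N$ in place of $v$ and with $\sigma=\sigma^N$. □

### Proof of Lemma 3

Use the construction in Lemma 1 with $\sigma=\sigma^N$. The sum in (3) is now zero, so each of its terms vanishes. Since $p_i>p_j$, the function $L$ is strictly decreasing. It follows that

$$\varphi(x)=1\ \text{ if }|x|>m,\qquad\varphi(x)=0\ \text{ if }|x|<m. \tag{4}$$

By (1) and group monotonicity, $(p_i-p_j)(\alpha_1(r)-\alpha_0(r))=\theta_i(r)-\theta_j(r)\ge0$ for every task $r$. Hence $\alpha_0(r)\le\theta_j(r)\le\alpha_1(r)$, which gives $\alpha_0(r)<1$ and $\alpha_1(r)>0$. Consequently, with positive probability, the outcomes in the $x$-run are exactly $x$.

Because $\rho$ is deterministic, a history can be identified with its string of outcomes. Split $x$ into a prefix $z$ and a remainder $y$. Let $\varphi(y\mid z)$ be the probability of passing in the $x$-run, conditional on the outcomes beginning with $z$. This event has positive probability, so (4) implies that $\varphi(y\mid z)$ is $1$ if $|z|+|y|>m$ and $0$ if $|z|+|y|<m$.

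Now fix a history $z$ of length $t-1$ and a string $y$ of length $T-t$. If $|z|+|y|\ge m$, then $\varphi(y\mid z1)=1$. Otherwise, $\varphi(y\mid z0)=0$. In both cases $\varphi(y\mid z1)\ge\varphi(y\mid z0)$, and so

$$\sum_yP_k(y)\,\varphi(y\mid z1)\ \ge\ \sum_yP_k(y)\,\varphi(y\mid z0)\qquad\text{for }k=i,j.$$

By (2), applied to the two continuation tests, these sums are type $k$'s full-effort passing probabilities after a success and after a failure at $z$. Full effort is thus optimal at every history, given full effort afterward. By backward induction, it is an optimal strategy. □

### Proof of Theorem 1

*Part (a).* The function $c\mapsto W(\rho_c)=W^N(\rho_c)$ is continuous and affine between consecutive integers, so it attains its maximum $W^*$ at an integer $c^*$. By Lemma 2, every test $\rho$ satisfies $W(\rho)\le W^*$ and $W^N(\rho)\le W^*$. Hence $\rho_{c^*}$ is both an optimal test and an OFT. Full effort is optimal in it, as in every cutoff test.

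*Parts (b) and (c).* Let $\rho$ be an OFT, and call a type *relevant* if it has positive prior probability. Outside the exceptional case in (c), it suffices to show that full effort is optimal for all relevant types, since then $W(\rho)=W^N(\rho)=W^*$.

Take $c$ from the second statement of Lemma 2. A strict inequality for a relevant type would give $W^N(\rho_c)>W^N(\rho)$. Thus $v_k^N(\rho)=F_k(c)$ for every relevant $k$.

Suppose first that $p_i>p_j$ for some relevant $i\in G$ and $j\in B$. By Lemma 3, full effort is optimal for both. Consider any other relevant good type $k$. Either $p_k>p_j$, and Lemma 3 applies to the pair $(k,j)$, or $p_k=p_j$, and $k$ has the same abilities as $j$ by (1). In both cases, full effort is optimal for $k$. Relevant bad types are compared with $i$ in the same way.

If there is no such pair, then the relevant types either all belong to one group or, by (1), have identical abilities. If the groups are equally likely, the abilities are identical, $W$ is identically zero, and every test is optimal. This is the exceptional case. Otherwise, maximizing $W^N$ requires passing all relevant types with probability one if $G$ is more likely, and with probability zero if $B$ is more likely. Full effort generates every string of outcomes with positive probability, so $\rho$ gives the same verdict after all of them. Every strategy, including full effort, is then optimal. □
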